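# Global Tracking of Bounded Trajectories for Damped Fully-actuated Mechanical port-Hamiltonian Systems using Potential Energy Shaping Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a time-varying potential makes a fully-actuated mechanical port-Hamiltonian (pH) system on $\mathbb R^n$, with known model and natural viscous friction, track any reference of bounded position, velocity and acceleration from every initial state. The control law is a memoryless position feedback, with no velocity measurement, observer or filter. The friction may be arbitrarily weak. The damping matrix $D$ may even be singular, provided that it vanishes nowhere and no geodesic of the inertia matrix $M$ is frictionless. The error decays exponentially, with an overshoot depending on the size of the initial error. The rate can be brought arbitrarily close to $\frac1{2n}\operatorname{tr}(M^{-1}D)$ along the reference, which no memoryless position feedback can exceed. When joint angles are taken modulo $2\pi$, a randomized version gives almost global tracking. The gains are obtained by compactness and are not estimated.

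*Keywords:* Trajectory tracking control, port-Hamiltonian systems, energy shaping, static output feedback, sliding variable

## 1. Introduction

Energy shaping gives a simple solution to the set-point problem for mechanical systems. Takegaki and Arimoto (1981) showed that it suffices to move the minimum of the potential energy to the target and add damping. If the joints already have viscous friction, however weak, a spring alone is enough. The classical tracking controllers for Euler–Lagrange systems (Slotine and Li, 1987; Paden and Panja, 1988) do not have this property. They use the velocity both to inject damping and to handle the Coriolis forces.

In the pH framework (van der Schaft and Jeltsema, 2014), one would like the closed loop to remain a physical system while it tracks. In Fujimoto et al. (2003), a pH error system is obtained through generalized canonical transformations. In Yaghmaei and Yazdanpanah (2017), a contractive pH system is assigned by solving matching equations. In Ferguson et al. (2019), the potential is allowed to depend on the momentum. In Mahony (2019), a passivity-based design tracks the reference up to a time offset.

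Our starting point is Reyes-Báez et al. (2016), who stress the difficulty of keeping an energy interpretation of the closed loop. They split the input into an equivalent control, which makes a sliding manifold invariant, and a term that makes it attractive. On the manifold, the equivalent control is a function of position and time. Attractivity is obtained from momentum feedback, under a lower bound on the sum of natural and injected damping. This raises the question of whether momentum feedback is needed at all.

Global tracking from position measurements has been obtained with dynamic controllers. Romero et al. (2015) use an observer. Nunes and Hsu (2010), who rely on natural damping, and Loría (2016) use filtered derivatives. For a static controller, the obvious choice is to replace $\dot q$ by the reference velocity $\dot q_d$ in the law of Paden and Panja. The position error $\tilde q$ then satisfies
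$$M\ddot{\tilde q}+C(q,\dot q)\dot{\tilde q}+[D+C(q,\dot q_d)]\dot{\tilde q}+K\tilde q=0,$$
and the usual energy argument requires the friction $D$ to dominate the Coriolis matrix $C(q,\dot q_d)$. We know of no static position feedback that tracks globally, for a general inertia matrix, without such a speed limit.

In this paper we remove the speed limit. For a known plant on $\mathbb R^n$ with positive definite damping, or more generally under Assumption 1 below, every reference with bounded position, velocity and acceleration is tracked globally by changing the potential energy alone. The inertia, interconnection and damping matrices remain those of the plant, and no partial differential equation is solved. We also determine the best exponential rate available to memoryless position feedback.

The controller is a spring shaped like the inertia matrix, whose stiffness runs through three phases. First the spring is off, and friction brings every motion into a fixed compact set. Then the stiffness rises quickly, which squeezes that set onto the reference in position at the price of large velocities. Finally the stiffness is held constant while friction removes those velocities. A sliding variable is used in the analysis, but the controller never computes it.

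Several ingredients have precedents. Stabilization of linear systems by time-varying static output feedback is a problem of Brockett (1999). Trace bounds on decay rates appear in Meerkov (1980) and Arnold et al. (1983). Our sliding variable is a first-order version of the parallel transport used by Bullo and Murray (1999). The change of time in the second phase is familiar from prescribed-time control (Song et al., 2017), although our gain stays bounded. The condition on geodesics is an analogue of the geometric control condition of Rauch and Taylor (1974).

## 2. Preliminaries

### 2.1 Mechanical port-Hamiltonian systems

Let $x=(q,p)\in\mathbb R^n\times\mathbb R^n$ and consider
$$\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}=\begin{bmatrix}0&I\\-I&-D(q)\end{bmatrix}\begin{bmatrix}\partial H/\partial q\\ \partial H/\partial p\end{bmatrix}+\begin{bmatrix}0\\G(q)\end{bmatrix}u,\qquad H=\tfrac12p^\top M^{-1}(q)p+V(q).\tag{1}$$
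All data are smooth, $M=M^\top>0$, $D=D^\top\ge0$, and $G$ is invertible. No uniform bounds on the data are assumed. With $p=M(q)\dot q$, the system reads
$$M(q)\ddot q+C(q,\dot q)\dot q+D(q)\dot q+\nabla V(q)=G(q)u,$$
where $C$ is built from the Christoffel symbols of $M$. It is linear in its second argument and satisfies
$$C(q,v)v'=C(q,v')v,\qquad \dot M=C(q,\dot q)+C(q,\dot q)^\top.\tag{2}$$
A *geodesic* is a solution of $M\ddot q+C(q,\dot q)\dot q=0$. Speed and arclength refer to the norm $|v|_M=(v^\top Mv)^{1/2}$.

### 2.2 Natural dissipation

**Assumption 1.**

(a) $D(q)\ne0$ for every $q$.

(b) On every nonconstant maximal geodesic, $D(q)\dot q$ is not identically zero.

Both conditions hold, for any inertia matrix, if $D(q)>0$ everywhere. Assumption 1 is in force for the rest of this section.

For a potential $V_0$ and a force $f$, consider
$$M\ddot q+C(q,\dot q)\dot q+D\dot q+\nabla V_0=f.\tag{3}$$
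The energy $H_0=\frac12|\dot q|_M^2+V_0$ satisfies $\dot H_0=-\dot q^\top D\dot q+f^\top\dot q$. We call $\int\dot q^\top D\dot q\,dt$ the *dissipation*.

**Lemma 1.** There is a smooth $V_0$, with compact sublevel sets and a bounded set of critical points, such that every non-equilibrium solution of (3) with $f=0$ has positive dissipation on every time interval.

*Proof:* If $D>0$, take $V_0=\frac12|q|^2$. In general, let
$$V_0=\tfrac12|q|^2+e^{-|q|^2}P(q),$$
with $P$ in the space $\mathcal P$ of polynomials of degree at most $2n+1$. The first two properties hold for every $P$.

Let $d(q)$ be a row of $D(q)$. On the open set where $d(q)\neq0$ and $v\ne0$, let $\Phi_j(q,v,P)$ be the $j$-th time derivative at $t=0$ of $d(q)\dot q$, along the unforced solution starting at $(q,v)$. Put $\eta=M^{-1}d^\top\neq0$. Repeated differentiation of (3) gives
$$\Phi_j=-\partial^jV_0(q)[\eta,v,\dots,v]+(\text{terms involving only derivatives of }V_0\text{ of order}<j).$$
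The first term is a nonzero linear functional of the symmetric tensor $\partial^jV_0(q)$. Moreover, the $(2n+1)$-jet of $V_0$ at $q$ is a surjective affine function of $P$. Hence $(\Phi_1,\dots,\Phi_{2n+1})$ is a submersion. Its zero set has dimension $\dim\mathcal P-1$, so it projects to a null set in $\mathcal P$. Choose $P$ outside these null sets for all rows of $D$.

Every time interval contains an interior instant at which a non-equilibrium solution has $\dot q\ne0$. By (a), some row of $D$ is nonzero there. Zero dissipation would give $D\dot q\equiv0$ on the interval, and so $\Phi_j=0$ for all $j$. This has been excluded. ∎

**Remark 1.** Given (a), condition (b) holds after an arbitrarily small change of the inertia. Replace $M$ by $e^{2\varphi}M$, with $\varphi=e^{-|q|^2}P$, and define $\Phi_j$ along its geodesics. The leading term is now $\partial^j\varphi[\eta,v,\dots,v]$, where $\eta=|v|_M^2M^{-1}d^\top-2(dv)v$. Since $|\eta|_M=|v|_M^2|M^{-1}d^\top|_M\ne0$, the same argument gives (b) for almost every $P$.

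Fix $V_0$ as in Lemma 1. The sublevel sets of $H_0$ are then compact. The next lemma shows that bounded forces acting in a bounded region cannot sustain high energies.

**Lemma 2.** Let $\mathcal S\subset\mathbb R^n$ be compact and $F>0$. There are constants $h,c_0$ and a function $T(\cdot)$ with the following property. Consider a solution of (3) on an interval starting at $t_0$, on which $f$ is continuous, $|f|\le F$, and $f=0$ whenever $q\notin\mathcal S$. If $H_0(t_0)\le h'$, then on that interval
$$H_0(t)\le\max\{h'+c_0,\,h\}\quad\text{for all }t,\qquad H_0(t)\le h\quad\text{for }t\ge t_0+T(h').$$

*Proof:* By (b), each unit-speed geodesic $\gamma$ with $\gamma(0)\in\mathcal S$ has a compact parameter interval containing $0$ on which $\int\gamma'^\top D\gamma'>0$. By continuous dependence and compactness, there are $L,c>0$ such that these intervals can be chosen inside $[-L,L]$, with integrals at least $4c$, and with all the segments in one compact set.

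Suppose that a solution of (3) passes through $\mathcal S$ with large speed $v$. Parametrized by arclength, it solves the geodesic equation up to a term $O(1/v)$, and the logarithm of its speed has derivative $O(1/v)$. Hence there is $v_1$ such that, for $v\ge v_1$, it follows the corresponding segment with speed at least $v/2$ and dissipates at least $cv$ along it.

Choose $F'$ such that $|f^\top\dot q|\le F'|\dot q|_M$. Enlarge $v_1$ so that $v_1\ge\max\{2L,\,4LF'/c\}$. Choose $h_*$ above all critical values of $V_0$, and so large that $H_0\ge h_*$ and $q\in\mathcal S$ imply speed at least $v_1$.

Let $H_0\ge h_*$ on $[t_1,t_2]$. Denote by $\Delta$ the dissipation on this interval and by $\ell$ the length travelled inside $\mathcal S$. Take a point of the path that lies in $\mathcal S$ and is at arclength at least $L$ from both ends. The dissipation within arclength $L$ of it is at least $cv_1$. Integration over all such points gives
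$$cv_1(\ell-2L)\le2L\Delta.$$
The work of $f$ is at most $F'\ell$. With $c_0=2LF'$, it follows that
$$H_0(t_2)\le H_0(t_1)+c_0-\tfrac12\Delta.\tag{4}$$
Put $h=h_*+c_0$. Inequality (4) proves the first bound. It also shows that $H_0\le h$ from the first time at which $H_0\le h_*$.

It remains to bound that time. Consider a time interval of length $3$ on which $h_*\le H_0\le\max\{h'+c_0,h\}$. If $q$ meets $\mathcal S$ during the middle third, the corresponding segment is travelled within the interval, and $\Delta\ge cv_1$. Otherwise, the middle third is an unforced solution starting in a compact set without equilibria. Lemma 1 and continuity then bound $\Delta$ below by a positive constant depending only on $h'$. By (4), only a bounded number of such intervals can follow one another. ∎

## 3. Trajectory tracking controller

*Control objective:* Find a feedback $u(q,t)$ that changes only the potential energy of (1) and makes every solution converge to $x_d=(q_d,M(q_d)\dot q_d)$.

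For $b>0$, let $\mathcal R_b$ be the set of $C^2$ references $q_d:[0,\infty)\to\mathbb R^n$ with $|q_d|,|\dot q_d|,|\ddot q_d|\le b$. Write $\tilde q=q-q_d$ and
$$\lambda(t)=\frac1{2n}\operatorname{tr}\big(M^{-1}D\big)(q_d(t)).\tag{5}$$
Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\frac1{2n}\operatorname{tr}(M^{-1}D)$ on $|q|\le b$. Assumption 1(a) gives $\lambda_->0$.

The control law is
$$G(q)u=\nabla V(q)-\frac{\partial V_d}{\partial q}(q,t),\qquad V_d=V_0(q)-\chi_0(\tilde q)\,w(t)^\top\tilde q+\tfrac12k(t)\,\chi_1(\tilde q)\,\tilde q^\top K(t)\tilde q,\tag{6}$$
with the feedforward force
$$w=M(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d+D(q_d)\dot q_d+\nabla V_0(q_d).$$
The cutoffs $\chi_0,\chi_1$ are smooth, compactly supported, and equal to $1$ on the unit ball. We fix $\chi_0$ with support in the ball of radius $2$. The cutoff $\chi_1$ and the scalar stiffness $k(t)$ are chosen in the proof.

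The spring matrix is the inertia along the reference, slightly detuned so that all modes of oscillation feel the same friction:
$$K(t)=M(q_d(t))+\tau^3N(t),\qquad0<\tau<1.\tag{7}$$
To define $N$, let $M_j,D_j$ be the values of $M,D$ at $q_d(j\tau)$. Choose an $M_j$-orthonormal basis $e_1,\dots,e_n$ with
$$e_i^\top D_je_i=2\lambda(j\tau),\qquad i=1,\dots,n.$$
Such a basis exists. The right-hand side is the mean eigenvalue of $M_j^{-1}D_j$, so some unit vector attains it, and one continues by induction in the orthogonal complement. Put
$$N_j=M_j\Big(\sum_{i=1}^n i\,e_ie_i^\top\Big)M_j,\qquad\text{so that }N_je_i=i\,M_je_i.$$
Let $N(t)$ pass from $N_{j-1}$ to $N_j$ on the *transition interval* $[j\tau,j\tau+\tau^2]$, by convex interpolation with a fixed smooth profile, and equal $N_j$ until $(j+1)\tau$. Here $N_{-1}=N_0$. Then $N=O(1)$ and $\dot N=O(\tau^{-2})$. No future values of the reference are used.

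We next construct an error system in the region $|\tilde q|\le1$, where $\chi_0=\chi_1=1$. Until the end of Step 1 below, the constants in $O(\cdot)$ depend only on the plant, $V_0$ and $b$. Define
$$A(t)=-M^{-1}(q_d)C(q_d,\dot q_d),\qquad v_r=\dot q_d+A\tilde q,\qquad\sigma=\dot q-v_r.$$
The matrices $A$ and $\dot A$ are bounded. By (2), the closed loop becomes
$$\dot{\tilde q}=A\tilde q+\sigma,\qquad M(q)\dot\sigma+C(q,\dot q)\sigma+[D(q)+B]\sigma=-kK\tilde q+\rho,\tag{8}$$
where
$$\begin{aligned}B&=M(q)A+C(q,v_r),\\ \rho&=w-M(q)\big[\ddot q_d+(\dot A+A^2)\tilde q\big]-C(q,v_r)v_r-D(q)v_r-\nabla V_0(q).\end{aligned}$$
Both $B$ and $\rho$ vanish at $\tilde q=0$, so they are $O(|\tilde q|)$. Property (2) also gives $\frac{d}{dt}M(q_d)+A^\top M(q_d)+M(q_d)A=0$, and hence
$$\dot K+A^\top K+KA=O(\tau).\tag{9}$$
This is the reason for shaping the spring like the inertia matrix.

The main result is the following.

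**Proposition 1.** Let system (1) on $\mathbb R^n$ satisfy Assumption 1, and let $b>0$ and $0<\varepsilon<\lambda_-$. There are $\tau$, $\chi_1$ and a smooth periodic stiffness $k\ge0$, depending only on the plant, $b$ and $\varepsilon$, such that the following hold for every $q_d\in\mathcal R_b$.

1. The closed loop (1), (6) is the pH system (1) with $u=0$ and $V$ replaced by $V_d$. It has $x_d$ as a solution. The force $-\partial(V_d-V_0)/\partial q$ is uniformly bounded and vanishes outside a fixed compact set.

2. All solutions exist in forward time. For every $R>0$ there is $c_R$, independent of $q_d$ and $t_0\ge0$, such that $|x(t_0)-x_d(t_0)|\le R$ implies
$$|x(t)-x_d(t)|\le c_R\exp\Big(-\int_{t_0}^t(\lambda-\varepsilon)\Big)\,|x(t_0)-x_d(t_0)|,\qquad t\ge t_0.\tag{10}$$

In particular, $x_d$ is uniformly globally asymptotically stable.

*Proof:* Item 1 follows from (6) for any bounded $k$. We prove item 2 in four steps. All estimates are uniform in the reference and in the starting time.

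*Step 1: holding the stiffness.* For a constant stiffness $k\ge1$, define the amplitude
$$a=\big(|\tilde q|^2+|\dot{\tilde q}|^2/k\big)^{1/2}.$$
We claim that there are $\tau,\delta\in(0,1)$ and $k_*,c_*\ge1$ such that, for every constant $k\ge k_*$,
$$a(t_1)\le\delta\quad\Longrightarrow\quad a(t)\le c_*\exp\Big(-\int_{t_1}^t\big(\lambda-\tfrac\varepsilon2\big)\Big)a(t_1),\qquad t\ge t_1.\tag{11}$$
It is essential that $\delta$ does not depend on $k$.

Assume $a\neq0$, and consider
$$W=\tfrac12\sigma^\top M(q)\sigma+\tfrac k2\,\tilde q^\top K\tilde q.$$
For $a\le1$, the ratio $W/(ka^2)$ lies between positive constants independent of $k$ and $\tau$. By (2) and (8),
$$\dot W=-\sigma^\top[D(q)+B]\sigma+\sigma^\top\rho+\tfrac k2\,\tilde q^\top(\dot K+A^\top K+KA)\tilde q.$$
Together with (9), this gives
$$\frac d{dt}\log W=-\frac{\sigma^\top D(q_d)\sigma}{W}+O(\tau+a+k^{-1/2}).\tag{12}$$

We average the first term over a window $[t',t'+\tau^{-4}k^{-1/2}]$ that meets no transition interval. Put $s=\sqrt k\,(t-t')$, $\xi=\sqrt k\,\tilde q$ and $y=(\xi,\sigma)$. Since $|\dot q|\le b+\sqrt k\,a$, system (8) on $0\le s\le\tau^{-4}$ is the frozen linear oscillator
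$$\frac{d\xi}{ds}=\sigma,\qquad M(q_d(t'))\frac{d\sigma}{ds}=-K(t')\xi,\tag{13}$$
perturbed by a term $O(a+\tau^{-4}k^{-1/2})\,|y|$.

On the window, $N=N_j$ for some $j$ with $|t'-j\tau|\le\tau$. The normal modes of (13) are the eigenvectors of $N_j$ relative to $M(q_d(t'))=M_j+O(\tau)$. The eigenvalues relative to $M_j$ are $1,\dots,n$. For small $\tau$, the modes normalized with respect to $M(q_d(t'))$ are therefore $\bar e_i=e_i+O(\tau)$, with eigenvalues $\mu_i=i+O(\tau)$. The frequencies $\omega_i=(1+\tau^3\mu_i)^{1/2}$ differ pairwise by at least a constant times $\tau^3$.

A solution of (13) has $\sigma=\sum_i\alpha_i\cos(\omega_is+\phi_i)\bar e_i$ and constant energy $\bar W=\frac12\sum_i\alpha_i^2$. Over $0\le s\le\tau^{-4}$, the oscillating terms of $\sigma^\top D(q_d(t'))\sigma$ have mean $O(\tau)\bar W$. Its mean is thus
$$\tfrac12\sum_i\alpha_i^2\,\bar e_i^\top D(q_d(t'))\bar e_i+O(\tau)\bar W=\big(2\lambda(t')+O(\tau)\big)\bar W.$$

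Given $\tau$, choose $a_0\le\tau$ small and $k_*\ge\tau^{-12}$ large. By Gronwall's inequality, they can be chosen so that, for $a\le a_0$ and $k\ge k_*$, the true solution stays within $\tau|y(0)|$ of the solution of (13) on the window. Then
$$\int\frac{\sigma^\top D(q_d)\sigma}W\,dt\ge\int\big(2\lambda-O(\tau)\big)\,dt\tag{14}$$
over the window.

Divide $[t_1,t]$ into consecutive windows and a shorter remainder. Each window has length at most $\tau^2$. The remainder and the windows that meet transition intervals have total length at most $3\tau(t-t_1)+7\tau^2$. On these we use only $D\ge0$, and on the others we use (14). As long as $a\le a_0$, integration of (12) yields
$$\log\frac{W(t)}{W(t_1)}\le-\int_{t_1}^t2\lambda+O(\tau)(t-t_1)+O(1).$$
Fix $\tau$ so that the coefficient $O(\tau)$ is at most $\varepsilon$. The bound in (11) then holds as long as $a\le a_0$. Since $\lambda>\varepsilon$, the choice $\delta=a_0/(2c_*)$ keeps $a$ below $a_0$ for all time. This proves the claim.

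*Step 2: raising the stiffness.* When $k=0$, the closed loop has the form (3) with $f=\partial(\chi_0w^\top\tilde q)/\partial q$. Apply Lemma 2 to this force. Denote the resulting level and time function by $h_0$ and $T_0(\cdot)$, and put $\mathcal B=\{H_0\le h_0\}$.

We construct $\chi_1$ and a smooth ramp of the stiffness from $0$ to some $\bar k\ge k_*$, such that every solution that is in $\mathcal B$ at the start of the ramp has $a\le\delta$ at its end. From now on, $a$ is defined with $k=\bar k$.

First consider a frictionless system with a frozen reference $r$ and spring matrix $\bar K$,
$$M(q)q''+C(q,q')q'+\kappa(s)\bar K(q-r)=0,\qquad q'(0)=0,\tag{15}$$
where primes denote $d/ds$. Let $q(0)$ range over the positions occurring in $\mathcal B$, let $|r|\le b$, and let $\bar K$ range over a compact set of positive definite matrices containing all values of (7).

Take $\kappa(s)=(1-s)^{-2}$ and change time to $\vartheta=-\log(1-s)$. Since $q'=e^{\vartheta}q_\vartheta$ and $q''=e^{2\vartheta}(q_{\vartheta\vartheta}+q_\vartheta)$, equation (15) becomes
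$$M(q)q_{\vartheta\vartheta}+C(q,q_\vartheta)q_\vartheta+M(q)q_\vartheta+\bar K(q-r)=0.\tag{16}$$
Thus the growth of the stiffness acts as a damper. The energy $\frac12|q_\vartheta|_M^2+\frac12(q-r)^\top\bar K(q-r)$ has compact sublevel sets and derivative $-|q_\vartheta|_M^2$. By LaSalle's principle it decreases to zero. By Dini's theorem, the convergence is uniform in $(q(0),r,\bar K)$. Hence there is $s_1<1$ such that, with $\kappa_1=(1-s_1)^{-2}$,
$$|q(s_1)-r|^2+|q'(s_1)|^2/\kappa_1\le\delta^2/4.$$

Replace $\kappa$ by a smooth function $[0,s_1]\to[0,\kappa_1]$ that vanishes near $0$ and equals $\kappa_1$ near $s_1$. If the change is small in $L^1$, the last bound persists with $\delta^2/2$. The solutions of (15) stay in a ball $|q-r|\le R_1$. Choose $\chi_1=1$ on the ball of radius $R_1+1$.

Now let the ramp start at time $t'$, and set
$$k(t)=\nu^2\kappa\big(\nu(t-t')\big),\qquad\bar k=\nu^2\kappa_1,\qquad T_{\rm ramp}=s_1/\nu.$$
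In the time $s=\nu(t-t')$, and on compact sets where $\chi_1=1$, the closed loop differs by $O(1/\nu)$ from (15) with $r=q_d(t')$ and $\bar K=K(t')$. Indeed, $q_d$ and $K$ change by $O(1/\nu)$, the friction acquires a factor $1/\nu$, and the remaining forces a factor $1/\nu^2$. For states in $\mathcal B$, the initial velocity $q'(0)=\dot q(t')/\nu$ is also $O(1/\nu)$.

At the end of the ramp, $a^2=|\tilde q|^2+|q'-\dot q_d/\nu|^2/\kappa_1$. For large $\nu$ we therefore have both $a\le\delta$ and $\bar k\ge k_*$. Fix such a $\nu$.

*Step 3: switching the spring off.* For every stiffness with $0\le k(t)\le\bar k$, the closed loop has the form (3), with a force of fixed bound and fixed compact support. A second application of Lemma 2 shows that all solutions exist in forward time. It also gives a level $h_1$ that eventually bounds $H_0$ along each of them. This level does not depend on how long the spring stays on.

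Put $T_{\rm rest}=T_0(h_1)$. Let $k$ repeat the following cycle:

- $k=0$ for a time $T_{\rm rest}$;
- the ramp of Step 2;
- $k=\bar k$ for a time $T_{\rm hold}$, followed by a smooth return to zero in unit time.

A solution with $H_0\le h_1$ at the start of a rest phase is in $\mathcal B$ at its end. It therefore has $a\le\delta$ at the start of the following hold.

*Step 4: closing the cycle.* Only $T_{\rm hold}$ remains to be chosen. The time between two holds is $T'=1+T_{\rm rest}+T_{\rm ramp}$. On $\{a\le1\}$, the error dynamics are Lipschitz, uniformly for $0\le k\le\bar k$, and vanish at zero error. Hence there is $\Lambda\ge1$, independent of $T_{\rm hold}$, such that $a$ grows by at most a factor $\Lambda$ during a time $T'$, provided that initially $a<1/\Lambda$. Choose $T_{\rm hold}$ so that
$$\Lambda c_*\,e^{\lambda_+T'}e^{-\varepsilon T_{\rm hold}/2}\le1.$$

Let $t_j$ be the start of a hold, with $a(t_j)\le\delta$. By (11), $a\le\delta/\Lambda$ at the end of this hold. At the start $t_{j+1}$ of the next one,
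$$a(t_{j+1})\le\exp\Big(-\int_{t_j}^{t_{j+1}}(\lambda-\varepsilon)\Big)a(t_j)\le\delta.\tag{17}$$
So (17) can be iterated, and $a\le c_*a(t_j)$ on $[t_j,t_{j+1}]$.

Finally, let $|x(t_0)-x_d(t_0)|\le R$. By Lemma 2 and Step 3, the solution stays in a compact set depending only on $R$. It starts a hold with $a\le\delta$ within a time depending only on $R$. Until then, Gronwall's inequality bounds the error by a constant multiple of its initial value. On the same compact set, $a$ and $|x-x_d|$ are comparable, because
$$p-M(q_d)\dot q_d=M(q)\dot{\tilde q}+[M(q)-M(q_d)]\dot q_d.$$
Together with (17), this proves (10). ∎

**Remark 2.** If $D>0$ everywhere, one may simply take $V_0=\frac12|q|^2$ and $K=M(q_d)$. The feedback is then a fixed function of $(q,q_d,\dot q_d,\ddot q_d,t)$, periodic in $t$. Proposition 1 holds for this law with $\frac1{2n}\operatorname{tr}(M^{-1}D)$ replaced by half the least eigenvalue of $M^{-1}D$. Indeed, all frequencies of (13) are now equal to one, and the mean of $\sigma^\top M\sigma$ over a window is $(1+O(\tau))\bar W$. This gives (14) with the new rate, and nothing else changes.

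The rate in (10) is small when the friction is weak. The next result shows that this is unavoidable, even with nonconservative forces.

**Proposition 2.** Consider (1), without Assumption 1, under any feedback $u(q,t)$ such that $u$ and $\partial u/\partial q$ are continuous. Let $x_d$ be a closed-loop solution, and fix $t\ge t_0$. If
$$|x(t)-x_d(t)|\le\beta\,|x(t_0)-x_d(t_0)|$$
for all $x(t_0)$ near $x_d(t_0)$, then $\beta\ge\exp\big(-\int_{t_0}^t\lambda\big)$.

*Proof:* In the coordinates $(q,p)$, the closed-loop vector field has divergence $-\operatorname{tr}(DM^{-1})$, whatever $u(q,t)$ is. By Liouville's formula, the Jacobian of the flow at $x_d(t_0)$ has determinant $\exp(-2n\int_{t_0}^t\lambda)$. This $2n\times2n$ matrix has norm at most $\beta$, so its determinant is at most $\beta^{2n}$. ∎

Thus the rate in Proposition 1 is optimal up to $\varepsilon$. Applied to constant references, Proposition 2 also shows that Assumption 1(a) is necessary for exponential tracking of all bounded references. We do not claim that (b) is necessary.

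For revolute joints, it is natural to identify angles modulo $2\pi$ and to admit references that rotate forever. Let
$$\mathcal Q=(\mathbb R/2\pi\mathbb Z)^m\times\mathbb R^{n-m},\qquad1\le m\le n.$$
In the definition of $\mathcal R_b$ and $\lambda_\pm$, the bound on position now applies only to the last $n-m$ coordinates. Since $\mathcal Q$ is not contractible, global convergence cannot be expected (Bhat and Bernstein, 2000).

For $\iota\in\{\pm1\}^m$, let $\mathcal O_\iota\subset\mathcal Q$ be the open box where $\iota_l\tilde q_l\in(-\pi/2,3\pi/2)$ for $l=1,\dots,m$. Choose a diffeomorphism $\psi_\iota:\mathcal O_\iota\to\mathbb R^n$ that is the identity on the unit ball. Given a sequence $\iota^1,\iota^2,\dots$, replace the last term of $V_d$ during the $j$-th cycle by
$$\tfrac12k(t)\,\chi_1(\zeta)\,\zeta^\top K(t)\zeta,\qquad\zeta=\psi_{\iota^j}(\tilde q),\tag{18}$$
extended by zero outside the box. The box is changed while $k=0$, so no discontinuity arises.

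**Proposition 3.** Let system (1) on $\mathcal Q$ satisfy Assumption 1, and let $b>0$ and $0<\varepsilon<\lambda_-$. Draw the $\iota^j$ independently and uniformly. There are $\tau$, $\chi_1$ and a smooth periodic $k$ such that the following hold for each $q_d\in\mathcal R_b$.

1. For every initial state at $t=0$, with probability one,
$$\operatorname{dist}\big(x(t),x_d(t)\big)=O\Big(\exp\Big(-\int_0^t(\lambda-\varepsilon)\Big)\Big)\quad\text{as }t\to\infty.$$

2. For almost every sequence $(\iota^j)$, the initial states with this property form an open set of full measure.

*Proof:* Lemma 1 holds on $\mathcal Q$ if $|q|$ is taken over the last $n-m$ coordinates and $P$ is a polynomial in these and in the sines and cosines of the angles. These functions embed $\mathcal Q$ in a Euclidean space, so the required jets are still attained. Lemma 2 is unchanged. So are the local estimates (11) and (17), since all the springs (18) agree on $|\tilde q|\le1$.

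The closed boxes $\mathcal O_\iota'=\{\iota_l\tilde q_l\in[0,\pi],\ l\le m\}\subset\mathcal O_\iota$ cover $\mathcal Q$. On $\mathcal O_\iota$, the function $\frac12\zeta^\top\bar K\zeta$ has compact sublevel sets and a single critical point. Step 2 used only these properties of the spring. It therefore applies to the compact set of states in $\mathcal B$ with $\tilde q\in\mathcal O_\iota'$. There are finitely many boxes, so one ramp and one cutoff serve them all. Choose $T_{\rm rest}$ and $T_{\rm hold}$ as before.

Fix an initial state. From some cycle on, independent of the sequence, the solution is in $\mathcal B$ at the start of each ramp. Its state at the start of the $j$-th ramp depends only on $\iota^1,\dots,\iota^{j-1}$. With conditional probability at least $2^{-m}$, it satisfies $\tilde q\in\mathcal O'_{\iota^j}$. Hence, almost surely, some hold starts with $a\le\delta$. Item 1 follows from (17).

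The convergence in item 1 is equivalent to $a<\delta$ at the start of some hold. This is an open condition on the pair formed by the sequence and the initial state. Item 2 follows by Fubini's theorem. ∎

## 4. Case study: SCARA robot with a frictionless elbow

Consider the SCARA robot of Reyes-Báez et al. (2016), with $q=(\theta_1,\theta_2,z)$. The vertical axis is decoupled, with constant inertia $M_{33}>0$, and
$$\begin{aligned}M_{11}&=(m_2+m_3)l_1^2+m_3l_2^2+2m_3l_1l_2\cos\theta_2,\\ M_{12}&=m_3l_2^2+m_3l_1l_2\cos\theta_2,\qquad M_{22}=m_3l_2^2.\end{aligned}$$
Their damping matrix $D=0.2I$ is covered by Remark 2. We take instead $D=\operatorname{diag}(d_1,0,d_3)$ with arbitrary $d_1,d_3>0$, so that the elbow has no friction.

Assumption 1(a) is clear. To check (b), suppose that a nonconstant maximal geodesic has $\dot\theta_1\equiv\dot z\equiv0$. Conservation of kinetic energy makes $\dot\theta_2$ a nonzero constant. Since $M$ does not depend on $\theta_1$, the momentum $p_1=M_{12}(\theta_2)\dot\theta_2$ is also constant. This is impossible, because $M_{12}$ varies with $\theta_2$.

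With the angles regarded as real numbers, Proposition 1 gives global tracking of every reference in $\mathcal R_b$, including the sinusoidal one used in that paper. The optimal rate is
$$\lambda(t)=\frac16\left(\frac{d_1}{l_1^2\,\big(m_2+m_3\sin^2\theta_{2d}(t)\big)}+\frac{d_3}{M_{33}}\right).$$
The elbow error also decays at this rate, up to $\varepsilon$, because the spring (7) shares the available friction equally among the three modes. On $S^1\times S^1\times\mathbb R$, Proposition 3 gives almost global tracking, also for references in which the joints rotate indefinitely.

## 5. Conclusions

Potential energy shaping alone solves the global tracking problem for fully-actuated mechanical pH systems on $\mathbb R^n$ with a known model, for references of bounded position, velocity and acceleration, under Assumption 1. The friction need not dominate the Coriolis forces, and it need not act on every joint. Its strength determines the best attainable rate, $\frac1{2n}\operatorname{tr}(M^{-1}D)$ along the reference.

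The peak stiffness and the period are not estimated and may be large. The constant $c_R$ depends on the initial error, so (10) is weaker than global exponential stability. The time-varying potential also supplies power, so the closed loop is not claimed to be passive. Whether a feedback without explicit time dependence can achieve the same result remains open.
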